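# On mode testing in $L_p$: exact detection boundaries near a density with a quadratic mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Hall showed that the dip, excess mass and bandwidth tests detect certain departures from unimodality of size $n^{-3/5}$. We determine how far this rate can be improved when departures are measured by $L_p$ distance between distribution functions, $1\le p<\infty$. The alternatives have bounded densities on $[0,1]$ and lie within Kolmogorov distance $n^{-3/5}$ of a fixed distribution $F$, whose density has a quadratic mode and no other stationary point. If the level is prescribed only at $F$, the minimax detection boundary has order $n^{-3/5-1/(5p)}$ for $p>1$, and $n^{-4/5}(\log n)^{3/5}$ for $p=1$. If the level is prescribed at every unimodal distribution, the order is unchanged for $p\ge4$, but becomes $n^{-13/20}(\log n)^{-3/2}$ for $p<4$. All larger shrinking neighbourhoods are treated as well. In contrast, the three classical tests cannot uniformly detect departures of any order smaller than $n^{-3/5}$.

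*AMS classification:* primary 62G10; secondary 62G20

*Keywords:* Bandwidth test; Chebyshev polynomial; Dip test; Local minimax rate; Unimodal distribution; Wasserstein distance

## 1. Introduction

Three standard tests of unimodality are the bandwidth test of Silverman (1981), the dip test of Hartigan and Hartigan (1985), and the excess mass test of Müller and Sawitzki (1991). Cheng and Hall (1998a) proved that the last two are equivalent. Building on Mammen et al. (1992), they also compared all three against perturbations of a smooth unimodal distribution function $F$. They concluded that each test just detects departures of size $n^{-3/5}$, and stated this for every $L_p$ distance between distribution functions.

For finite $p$ that conclusion leaves much open. The perturbations in question have height $n^{-3/5}$ and width $n^{-1/5}$, so their $L_p$ size is in fact $n^{-3/5-1/(5p)}$. A departure of the same $L_p$ size could instead be spread over the whole support. We ask for the smallest $\delta$ such that some test detects *every* distribution near $F$ whose $L_p$ distance from unimodality is at least $\delta$. When $p=1$, this distance is the cost of transporting the distribution to a unimodal one.

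The answer depends on where the level is controlled. Critical points of order $n^{-3/5}$ for the dip depend on $F$ (Cheng and Hall, 1998b), and can be anticonservative under other unimodal distributions (Cheng and Hall, 1999). We therefore solve two problems. Suppose that the density of $F$ is supported on $[0,1]$ and has a quadratic mode and no other stationary point. For alternatives with bounded densities on $[0,1]$, within Kolmogorov distance $n^{-3/5}$ of $F$, the exact orders of $\delta$ are as follows.

| Level controlled at | $p=1$ | $1<p<4$ | $4\le p<\infty$ |
|---|---|---|---|
| $F$ alone | $n^{-4/5}(\log n)^{3/5}$ | $n^{-3/5-1/(5p)}$ | $n^{-3/5-1/(5p)}$ |
| every unimodal distribution | $n^{-13/20}(\log n)^{-3/2}$ | $n^{-13/20}(\log n)^{-3/2}$ | $n^{-3/5-1/(5p)}$ |

Thus validity under the whole null hypothesis costs only a constant factor if and only if $p\ge4$. The second row is attained by one test that has finite-sample level and uses neither $F$ nor $p$. The classical tests fall short of both rows by a power of $n$.

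Dümbgen and Walther (2008) gave multiscale tests, with finite-sample level, for local increases and decreases of a density. Fang (2019) studied $L_p$ tests of concavity of a distribution function, which have no power against root-$n$ alternatives approaching a strictly concave limit. For integrated distances, the closest minimax results are those of Juditsky and Nemirovski (2002). They found the rates for testing positivity, monotonicity and convexity over Hölder classes in white noise, up to logarithmic factors. Blanchard et al. (2018) bounded the rate for testing a Gaussian orthant in dimension $d$, with a gap of $(\log d)^{3/2}$. To our knowledge, local rates for unimodality at finite $p$ have not been obtained before. Our alternatives are not assumed smooth, and our bounds match including the logarithms.

Several of our tools are borrowed. The moment-matching priors are those of the last two papers, and the random-sign priors and chi-squared statistics follow Ingster (see Ingster and Suslina, 2003). Unbiased estimation of polynomial surrogates goes back to Lepski et al. (1999); see also Cai and Low (2011) and Wu and Yang (2019). The main additional tool is Lemma 4.1, which bounds the $L_p$ distance from unimodality by local violations of convexity and concavity. Its proof splits a nonnegative function into nonnegative local pieces, in the spirit of Fefferman and Phong (1978).

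Section 2 states the boundaries. Section 3 constructs the valid test and treats the classical ones. Proofs are in Section 4.

## 2. The detection boundaries

Let $\mathscr U$ be the class of distribution functions that are convex on $(-\infty,m)$ and concave on $(m,\infty)$ for some mode $m$. For $1\le p<\infty$ put
$$D_p(G)=\inf_{U\in\mathscr U}\|G-U\|_{L_p(\mathbb R)} .$$
The dip $D(G)$ is the same quantity for the supremum norm.

Let $F$ have a density $f$ that vanishes outside $[0,1]$ and is continuously differentiable on $[0,1]$. Assume that, for some $x_0\in(0,1)$ and $0<b\le B$,
$$b|x-x_0|\le \operatorname{sgn}(x_0-x)\,f'(x)\le B|x-x_0|,\qquad 0\le x\le1. \tag{2.1}$$
This holds if $f\in C^2[0,1]$, $f'$ vanishes only at $x_0$, and $f''(x_0)<0$, as in condition (3.2) of Cheng and Hall (1998a). Fix $M>f(x_0)$. Let $\mathscr G(r)$ be the set of distributions $G$ on $[0,1]$ that have a density bounded by $M$ and satisfy $\|G-F\|_\infty\le r$.

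Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test based on a random sample of size $n$ is *calibrated at $F$* if $P_F(\text{reject})\le\alpha$. It is *valid* if $P_U(\text{reject})\le\alpha$ for every $U\in\mathscr U$. Let $\delta_n^{\rm cal}(p,r)$ be the infimum of those $\delta$ for which some calibrated test has power at least $1-\beta$ against every $G\in\mathscr G(r)$ with $D_p(G)\ge\delta$. Define $\delta_n^{\rm val}(p,r)$ in the same way for valid tests.

The constants implied by $\asymp$, and the generic constants $c,C>0$, may depend on $f,M,p,\alpha,\beta$. They do not depend on $n$, $r$ or $G$.

**Theorem 2.1** (Calibrated tests). *Assume (2.1), and let $r=r_n\ge n^{-3/5}$. Then, for all large $n$,*
$$\delta_n^{\rm cal}(p,r)\asymp\begin{cases}n^{-4/5}(\log n)^{3/5},&p=1,\\ n^{-3/5-1/(5p)},&1<p<\infty.\end{cases}$$

Here $r=1$ is allowed, so no localization is needed. For $p>1$, a single perturbation at the mode is least favourable. For $p=1$, all dyadic ranges of distance from the mode contribute equally, and this produces the logarithm.

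For valid tests the radius matters, since such a test must allow for unimodal densities near $f$ that have flat stretches.

**Theorem 2.2** (Valid tests). *Assume (2.1), let $1\le p<\infty$, and let $n^{-3/5}\le r=r_n\to0$. Then, for all large $n$,*
$$\delta_n^{\rm val}(p,r)\asymp\rho_n(p,r):=n^{-1/2}\max\Big\{r^{1/6+1/(3p)},\ r^{1/4}|\log r|^{-3/2}\Big\}. \tag{2.2}$$

Taking $r=n^{-3/5}$ gives the second row of the table.

The two terms in (2.2) have different sources. Within $\mathscr G(r)$, a density can be flat over a length of order $r^{1/3}$ at the mode. On the flanks it can be a staircase with steps of length of order $r^{1/2}$. The sampling error on an interval of length $\lambda$ is of order $(\lambda/n)^{1/2}$. The first term is the $L_p$ norm of this error at the mode. The second is its norm on the flanks, reduced by a logarithmic factor because evidence from many steps can be pooled.

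## 3. An optimal valid test, and the power of the classical tests

We first describe a scanning rule. Suppose we observe $N$ independent groups of random signs. Group $i$ consists of $n_i$ independent signs with mean $t_i$, and $S_i$ is their sum. Given $A\ge2$, put
$$L=\log(eN),\qquad \kappa=\frac{L^{3/4}}{100A^{1/2}},\qquad K_i=\min\{n_i,\lceil\kappa n_i^{1/4}\rceil\}.$$
Let $T_K$ be the Chebyshev polynomial of degree $K$. Expand $T_{K_i}(1+2t)$ in powers of $t$, and replace $t^k$ by the average of all products of $k$ distinct signs from group $i$. This gives an unbiased estimator $Y_i$ of $T_{K_i}(1+2t_i)$. The scan *raises an alarm at $k$* if
$$S_k>A(n_kL)^{1/2}\qquad\text{or}\qquad Y_1+\dots+Y_k>AN. \tag{3.1}$$
The polynomial is bounded by 1 for $-1\le t\le0$, and grows quickly once $t>0$.

To construct the test, put $w=r^{1/3}$. Form a histogram of the first $\lfloor n/2\rfloor$ observations with cells $(iw,(i+1)w]$, and let $\hat x$ be the centre of the leftmost fullest cell. Only the remaining observations are used from now on.

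A *row* is a set
$$\{\hat x+(2i+e)\lambda:\ -N/2\le i<N/2\},$$
where $e\in\{0,1\}$, $\lambda=w2^{-j}$ with $j\in\mathbb Z$, and $N=2^l\le n$ with $l\ge\max(|j|,1)$. To each point $x$ of a row attach the group of observations in $(x-\lambda,x)\cup(x,x+\lambda)$. Scan each row twice:

- from left to right, giving sign $+1$ to observations in $(x-\lambda,x)$ and $-1$ to those in $(x,x+\lambda)$;
- from right to left, with the signs reversed.

Let $\hat m_+$ be the least value of $x+\lambda$ over all alarms of the first kind. Let $\hat m_-$ be the greatest value of $x-\lambda$ over all alarms of the second kind. In the absence of such alarms these are $+\infty$ and $-\infty$, respectively. They are upper and lower confidence limits for the mode, and we reject unimodality if $\hat m_+\le\hat m_-$.

**Theorem 3.1.** *There is $A=A(\alpha)$ such that this test is valid for every $n\ge2$ and $r>0$. Under the conditions of Theorem 2.2 there is $C$ such that, for all large $n$, its power is at least $1-\beta$ against every $G\in\mathscr G(r)$ with $D_p(G)\ge C\rho_n(p,r)$.*

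The test depends only on $n$, $r$ and $\alpha$. We have not tried to make its constants practical.

Now let $\widehat F$ be the empirical distribution function. Let $\hat h_{\rm crit}$ be the infimum of the bandwidths at which the Gaussian kernel density estimator is unimodal, and write $\eta=n^{-1/5}$.

**Theorem 3.2** (Classical tests). *Assume (2.1), and let $0<\delta_n=o(n^{-3/5})$. For all large $n$ there is $G_n\in\mathscr G(n^{-3/5})$, with $D_p(G_n)\ge\delta_n$ for every $p$, such that whenever $0<u'<u$,*
$$P_{G_n}\{D(\widehat F)>u\eta^3\}\le P_F\{D(\widehat F)>u'\eta^3\}+o(1),$$
$$P_{G_n}(\hat h_{\rm crit}>u\eta)\le P_F(\hat h_{\rm crit}>u'\eta)+o(1).$$

These are the critical points used by Cheng and Hall (1998a). Whenever the rescaled statistic has a continuous limit law under $F$, the limiting power against $G_n$ is at most the limiting level. The excess mass statistic is twice the dip, by their Theorem 3.1, so it is covered too.

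## 4. Technical arguments

Write $\Delta_\lambda G(x)=G(x+\lambda)-2G(x)+G(x-\lambda)$. If $0\le d\le x_0$, $x-\lambda\ge x_0-d$ and $x_0+\lambda/2\le x\le1$, then
$$\Delta_\lambda F(x)\le\int_0^\lambda\{f(x)-f(x-s)\}\,ds\le Bd^3-\tfrac1{16}b(x-x_0)\lambda^2. \tag{4.1}$$
Indeed, the integrand is at most $-bs(x-x_0)/2$ for $s\le\lambda/2$. For larger $s$ it is nonpositive, except on a set of length at most $d$ where it is at most $Bd^2$. Also, $\Delta_\lambda G(x)\le0$ for $x\ge1$ and any $G$ on $[0,1]$. We use these facts together with their mirror images to the left of $x_0$.

Three lemmas are needed. For the first, fix $m$ and nested grids $\Gamma_\lambda=z+\lambda\mathbb Z$, where $\lambda=W,W/2,W/4,\dots$. For $x\in\Gamma_\lambda$ define
$$\theta_\lambda(x)=\operatorname{sgn}(x-m)\,\Delta_\lambda G(x)\,1(|x-m|\ge\lambda),\qquad v_\lambda(x)=\theta_\lambda(x)_+ .$$
Every $v_\lambda$ vanishes if $G$ is unimodal with mode $m$. Put
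$$\|v_\lambda\|_p=\Big\{\lambda\sum_xv_\lambda(x)^p\Big\}^{1/p},\qquad V=\sum_\lambda\|v_\lambda\|_p,\qquad S=\sum_\lambda\max_x v_\lambda(x).$$

**Lemma 4.1.** *There is an absolute constant $C_*$ with the following property. Let $G$ have a density on $[0,1]$, and let $W\le1/8$, $0<m\le1-4W$ and $\gamma>0$. Suppose that $v_W\equiv0$, that $\theta_W(x^*)\le-\gamma W^3$ for some $x^*\in\Gamma_W\cap[m+3W,m+4W]$, and that $C_*S\le\gamma W^3$. Then*
$$D_p(G)\le C_*(V+8W^{1/p}S).$$

**Proof.** *Step 1: duality.* Let $\mathscr U_m$ be the convex set of unimodal distributions on $[-1,2]$ with mode $m$. Let $\delta\ge D_p(G)$ be the $L_p$ distance from $G$ to $\mathscr U_m$, and suppose $\delta>0$. By the Hahn–Banach theorem there is $h$, of unit norm in the dual of $L_p[-1,2]$, with $\int h(G-U)\ge\delta$ for all $U\in\mathscr U_m$.

Define $u$ by $u''=h$, $u(m)=0$ and $\inf_{U\in\mathscr U_m}\int u'\,dU=0$. Integration by parts gives $\delta\le-\int u'\,dG$. Taking $U$ uniform between $m$ and $x$ shows that $(x-m)u(x)\ge0$. Hence $s:=u'(m)\ge0$, and $\bar u=|u|$ satisfies
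$$\delta\le\mathcal L(\bar u),\qquad\text{where}\quad\mathcal L(a)=-\int\operatorname{sgn}(y-m)\,a'(y)\,dG(y).$$
The second derivative of $\bar u$ is dominated by the measure $\mu$ that has density $|h|$ and an atom of mass $2s$ at $m$. So, at a point $y\in[x,x']$, the function $\bar u$ differs from its chord over $[x,x']$ by at most
$$\frac{(y-x)(x'-y)}{x'-x}\,\mu[x,x']. \tag{4.2}$$

*Step 2: increasing approximations.* Work on the smallest interval that contains $[0,1]$ and has endpoints in $\Gamma_W$. Put $e_\lambda(x)=2\lambda\mu[x-2\lambda,x+2\lambda]$. Let $a_\lambda$ be the linear interpolant on $\Gamma_\lambda$ of the values $\{\bar u(x)-e_\lambda(x)\}_+$.

We claim that $a_\lambda\le a_{\lambda/2}$. This is clear on $\Gamma_\lambda$. Let $y$ be the midpoint of neighbours $x,x'\in\Gamma_\lambda$, and put $e=\min\{e_\lambda(x),e_\lambda(x')\}$. Then $e_{\lambda/2}(y)\le e/2$. There are three cases.

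- If $a_\lambda$ vanishes at both neighbours, there is nothing to prove.
- If it is positive at both, (4.2) gives
$$\bar u(y)-e_{\lambda/2}(y)\ge\tfrac12\{\bar u(x)+\bar u(x')\}-\tfrac58e\ge a_\lambda(y).$$
- If it is positive only at $x$, apply (4.2) to the chord between $x$ and $2x'-x$. Since $\bar u(2x'-x)\ge0$,
$$\bar u(y)-e_{\lambda/2}(y)\ge\tfrac34\bar u(x)-\big(\tfrac3{16}+\tfrac12\big)e_\lambda(x)\ge\tfrac34a_\lambda(x)\ge a_\lambda(y).$$

This proves the claim. Since $e_\lambda=O(\lambda)$, the functions $a_\lambda$ have bounded slopes and increase uniformly to $\bar u$. As $G$ has a density, $\mathcal L(a_\lambda)\to\mathcal L(\bar u)$. Therefore
$$\delta\le\mathcal L(a_W)+\sum_{\lambda<W}\mathcal L(a_\lambda-a_{2\lambda}). \tag{4.3}$$

*Step 3: bounding the terms.* Each argument $a$ of $\mathcal L$ in (4.3) is nonnegative, piecewise linear on its grid $\Gamma_\lambda$, and zero at $m$. It therefore vanishes at grid points with $|x-m|<\lambda$. Expansion in hat functions gives
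$$\mathcal L(a)=\lambda^{-1}\sum_xa(x)\theta_\lambda(x).$$
By (4.2), for $x\in\Gamma_\lambda$,
$$a_\lambda(x)-a_{2\lambda}(x)\le\bar u(x)-a_{2\lambda}(x)\le5\lambda\mu[x-5\lambda,x+5\lambda].$$
Hölder's inequality now bounds the sum in (4.3) by $C_*(V+sS)$, with $C_*$ absolute. Furthermore,
$$a_W(x^*)\ge3Ws-6W(4W)^{1/p}\ge3W(s-8W^{1/p}).$$
Since $\theta_W\le0$ everywhere, we obtain
$$\delta\le C_*V+C_*sS-3\gamma W^3(s-8W^{1/p})_+\le C_*(V+8W^{1/p}S).\qquad\square$$

**Lemma 4.2.** *Consider the scan (3.1), and let $E_k$ be the event of an alarm at some $i\le k$.*

*(a) If $t_i\le0$ for all $i\le k$, then $P(E_k)\le CA^{-2}N^{-3/4}$, with $C$ absolute.*

*(b) Put $z_i=n_i^{1/2}(t_i)_+1(n_i\ge L)$. There is $C_1=C_1(A,p,\beta)$ such that $P(E_k)\ge1-\beta/4$ whenever*
$$\max_{i\le k}z_i\ge C_1L^{1/2}\qquad\text{or}\qquad\Big(N^{-1}\sum_{i\le k}z_i^p\Big)^{1/p}\ge C_1L^{-3/2}. \tag{4.4}$$

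**Proof.** For $|y|\le1$, V. A. Markov's inequality (Rivlin, 1990) gives
$$|T_K^{(j)}(y)|\le T_K^{(j)}(1)\le K^{2j}/j!.$$
For $y\ge1$ the ratio $T_K^{(j)}(y)/T_K(y)$ is nonincreasing. This is because it is $j!$ times an elementary symmetric function of the numbers $1/(y-y_l)$, where the $y_l<1$ are the zeros of $T_K$. Thus $\phi(t)=T_{K_i}(1+2t)$ satisfies
$$|\phi^{(j)}|\le\max(1,\phi)\,(2K_i^2)^j/j!\qquad\text{on }[-1,1].$$

Expand $Y_i$ in products of centred signs, which are orthogonal, and use $\binom{n_i}j\ge n_i^j/(e^jj!)$. This gives
$$\operatorname{var}Y_i\le\sum_{j=1}^{K_i}\frac{\phi^{(j)}(t_i)^2}{(j!)^2\binom{n_i}j}\le\max(1,EY_i)^2\sum_{j\ge1}\frac{\{4e(\kappa+1)^4\}^j}{(j!)^3}\le CN^{1/4}\max(1,EY_i)^2. \tag{4.5}$$
The last step uses $\sum x^j/(j!)^3\le\exp(3x^{1/3})$ and $\kappa\le L^{3/4}/100$.

In case (a), $|EY_i|\le1$ for $i\le k$. Hoeffding's inequality and Kolmogorov's maximal inequality give
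$$P(E_k)\le Ne^{-A^2L/2}+CN^{5/4}\{(A-1)N\}^{-2},$$
which proves (a).

For (b), put $z^*=AL^{1/2}+\{2\log(4/\beta)\}^{1/2}$. If $n_i^{1/2}t_i\ge z^*$ for some $i\le k$, then Hoeffding's inequality gives the result. For large $C_1$ this covers the first condition in (4.4).

Suppose instead that $n_i^{1/2}t_i<z^*$ for all $i\le k$. For $0\le t\le1$ we have $T_K(1+2t)=\cosh(2K\operatorname{arsinh}t^{1/2})$, and so
$$c_p(K^2t)^p\le\cosh(Kt^{1/2})\le T_K(1+2t)\le\cosh(2Kt^{1/2}). \tag{4.6}$$
The upper bound gives $EY_i\le\exp\{2(\kappa+1)\sqrt{z^*}\}\le CN^{1/8}$. By (4.5), $\sum_{i\le k}Y_i$ has variance at most $CN^{3/2}$, with $C$ independent of $C_1$.

If $n_i\ge L$ then $K_i\ge\kappa n_i^{1/4}$. Hence $EY_i\ge c_p(\kappa^2z_i)^p-1$ for every $i$. Under the second condition in (4.4), the sum therefore has mean at least $N(cC_1^p-1)$. For large $C_1$, Chebyshev's inequality completes the proof. $\square$

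**Lemma 4.3.** *Suppose that on $I=(z-\ell,z+\ell)$ the density $g$ of $G$ has an upward jump of size $a$ at $z$, and elsewhere is continuously differentiable with $|g'|\le a/(4\ell)$. Then $\int_I|G-U|\ge a\ell^2/16$ for every distribution function $U$ that is concave on $I$. The same holds for a downward jump and convex $U$.*

**Proof.** Let $\chi(x)=\{1-(x-z)^2/\ell^2\}^2$. Then $\int_IU\chi''\le0$ and $\int_IG\chi''=a+\int_Ig'\chi\ge a/2$, while $|\chi''|\le8/\ell^2$ on $I$. $\square$

**Proof of the lower bounds in Theorems 2.1 and 2.2.** In each case we exhibit null and alternative sample laws, possibly mixtures, at total variation distance less than $1-\alpha-\beta$. Let $\varepsilon>0$ be a small constant, and put $y_0=\min(x_0,1-x_0)/3$. Let $f_*>0$ be the minimum of $f$ on $[x_0-2y_0,x_0+2y_0]$. For an interval $I$, let $k_I$ equal $1,-2,1$ on the successive thirds of $I$, and $0$ elsewhere. All the perturbations below tend uniformly to zero, so the densities lie between $0$ and $M$ for large $n$.

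*(i) The mode.* Let $w=r^{1/3}$, so that $w/n\le w^6$. Take an interval $I\ni x_0$ of length $\lambda=\varepsilon w$ at whose ends $f$ has equal values. Replacing $f$ on $I$ by its average gives a unimodal density $\bar f$ with $|\bar f-f|\le B\lambda^2$. Put $g=\bar f+ak_I$, where $a=\varepsilon(n\lambda)^{-1/2}$. Then
$$\|G-F\|_\infty\le B\lambda^3+a\lambda\le r,\qquad n\int(g-\bar f)^2/\bar f\le C\varepsilon^2.$$
Every $U\in\mathscr U$ is convex on the left half of $I$ or concave on the right half. Lemma 4.3 with $\ell=\lambda/6$, followed by Hölder's inequality, gives
$$D_p(G)\ge ca\lambda^{1+1/p}\asymp n^{-1/2}w^{1/2+1/p}.$$
This yields the first term of (2.2).

If we take $w=\eta$, then also $n\int(g-f)^2/f\le C\varepsilon^2$. Since $\mathscr G(\eta^3)\subset\mathscr G(r)$, this proves the lower bound in Theorem 2.1 for $p>1$.

*(ii) All distances from the mode.* Put $\omega=\varepsilon(n^2\log n)^{-1/5}$. Consider the values $y=2^{-k}y_0\ge n^{-1/10}$, $k\ge0$, whose number is of order $\log n$. Divide each interval $x_0\pm[y,2y]$ into equal cells $I$, of length $\lambda_y$ within a factor 2 of $\omega/y$. Let
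$$g=f+\sum_I\pm a_Ik_I,\qquad a_I=By\lambda_y,$$
with independent fair signs. Then $\|G-F\|_\infty=O(n^{-7/10})$.

Whatever the signs, each cell contains an upward and a downward jump of size $3a_I$. Lemma 4.3 applies to both with $\ell=\lambda_y/3$. Every $U\in\mathscr U$ is convex to the left of $x_0$ or concave to its right, so
$$D_1(G)\ge c\sum_y(y\lambda_y)^2\asymp\omega^2\log n\asymp n^{-4/5}(\log n)^{3/5}.$$
Put $\gamma_I=a_I^2\int k_I^2/f$. Under $F$, the likelihood ratio of the mixture has second moment at most
$$\prod_I\cosh(n\gamma_I)\le\exp\Big(\tfrac12n^2\sum_I\gamma_I^2\Big)\le\exp(Cn^2\omega^5\log n)=\exp(C\varepsilon^5).$$
This proves the lower bound in Theorem 2.1 for $p=1$.

*(iii) The flanks.* Divide each of $J_\pm=x_0\pm[y_0,2y_0]$ into $N$ cells of length $\lambda=y_0/N\sim\varepsilon r^{1/2}$. Obtain $\bar f$ from $f$ by averaging over each cell. Let $h_I$ equal $-1$ on the half of the cell $I$ nearer to $x_0$, $+1$ on the other half, and $0$ elsewhere. Put
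$$g=\bar f+a\sum_Is_Ih_I,\qquad |s_I|\le1, \tag{4.7}$$
where $a=f_*\{K/(e^3Mn\lambda)\}^{1/2}$ and $K=\lceil2\log N\rceil$.

Since $n\lambda^3\ge cn^{1/10}$, we have $a=o(\lambda)$. Hence $\|G-F\|_\infty\le B\lambda^2+a\lambda\le r$. Moving away from $x_0$, the function $\bar f$ falls by at least $by_0\lambda/2$ at each cell endpoint. So $g$ is unimodal whenever all $s_I\le0$.

Let $\xi=K^{-2}$. Let $l_0,\dots,l_K$ be the Lagrange coefficients for extrapolating polynomials of degree $K$ to $\xi$ from the nodes $\xi_k=\{\cos(k\pi/K)-1\}/2\in[-1,0]$. They sum to 1 and alternate in sign. By (4.6),
$$\sum_k|l_k|=T_K(1+2\xi)\le\cosh2<4.$$
Let $\nu_0$ put masses proportional to $(l_k)_+$ at the nodes. Let $\nu_1$ put masses proportional to $(-l_k)_+$ at the nodes and to 1 at $\xi$. These two probability measures share their first $K$ moments, and $\nu_1\{\xi\}\ge1/4$. Draw the $s_I$ independently, from $\nu_0$ for the null and from $\nu_1$ for the alternative.

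The law of the cell counts does not depend on the $s_I$. Given its count $n_I$, cell $I$ carries information only through $n_I$ independent signs. Their mean is a fixed multiple of $s_I$, of modulus at most $\tau=a/f_*$. Expand the two mixture laws of these signs in the orthonormal basis of products of signs. The terms of degree at most $K$ cancel, so their total variation distance is at most
$$\Big\{\sum_{k>K}\binom{n_I}k\tau^{2k}\Big\}^{1/2}.$$
Now $E\binom{n_I}k\le(nM\lambda)^k/k!$ and $nM\lambda\tau^2=K/e^3$. The displayed quantity therefore has expectation at most $(\sum_{k>K}e^{-2k})^{1/2}\le e^{-K}$. Summing over cells, the sample laws are at distance at most $2Ne^{-K}\to0$.

Under the alternative, with probability tending to 1, each of $J_\pm$ contains at least $N/5$ cells with $s_I=\xi$. On that event Lemma 4.3 gives
$$D_p(G)\ge ca\xi\lambda\asymp(\lambda/n)^{1/2}K^{-3/2}.$$
This yields the second term of (2.2). $\square$

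**Proof of Theorem 2.1** (*Upper bound*). Use the grids $x_0+\lambda_j\mathbb Z$, where $\lambda_j=\eta2^{-j}\in[n^{-1},1]$. For $i=\pm1,\pm2,\dots$, let $I_{ji}$ be the $|i|$th cell to the right or left of $x_0$. Put
$$\sigma_j=(\lambda_j/n)^{1/2}=\eta^32^{-j/2},\qquad y_{ji}=\{G(I_{ji})-F(I_{ji})\}/\sigma_j.$$
For $l\ge0$, *block* $(j,l)$ consists of the cells with $2^l\le|i|<2^{l+1}$. We retain the blocks that meet $[0,1]$, and define
$$Q_{jl}=2^{-l/2}\sum_{2^l\le|i|<2^{l+1}}y_{ji}^2,\qquad Q^{(d)}=\sum_{2j-l=d}Q_{jl}.$$
The blocks contributing to $Q^{(d)}$ are disjoint, and there are $O(\log n)$ of them. With $2^{d_0}=(\log n)^{1/5}$, consider the inequalities
$$|y_{ji}|\le A(1+|j|+\log|i|),\qquad Q_{jl}\le A(1+|j|+l)^2,\qquad Q^{(d)}\le A(1+|d-d_0|)(\log n)^{1/2}. \tag{4.8}$$

Estimate $y_{ji}$ by substituting $\widehat F$ for $G$. By Bernstein's inequality the error exceeds $t$ with probability at most $2\exp\{-t^2/(2M+t)\}$. Estimate each $y_{ji}^2$ by its unbiased $U$-statistic of order two.

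Let $Q$ be a sum of $Q_{jl}$ over $k$ disjoint blocks, with estimator $\widehat Q$. Let $\Omega$ be the diagonal matrix of the weights $2^{-l/2}$, so that $Q=y^\top\Omega y$. The variables $\lambda_j^{-1/2}1(X\in I_{ji})$ have covariance matrix $\Sigma\le M\,\mathrm{Id}$, because the cells are disjoint. Hoeffding's decomposition gives
$$\operatorname{var}\widehat Q=4y^\top\Omega\Sigma\Omega y+\frac{2n}{n-1}\operatorname{tr}\{(\Omega\Sigma)^2\}\le4MQ+8M^2k.$$

Reject if an estimated quantity violates its bound in (4.8). Under $F$ the resulting Bernstein and Chebyshev bounds are summable, so the level is at most $\alpha$ for a large constant $A$. The same bounds show that the power is at least $1-\beta$, unless $G$ satisfies all of (4.8) with a larger constant $A'$. It remains to bound $D_p(G)$ in that case.

Take $m=x_0$ and $c_0=b/96$. Put
$$q_{ji}=\sigma_j\big(|y_{ji}|-c_0|i|2^{-5j/2}\big)_+,$$
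and note that $\sigma_j2^{-5j/2}=\lambda_j^3$. For $i\ge1$ and $x_0+i\lambda_j\le1$, inequality (4.1) gives
$$\theta_{\lambda_j}(x_0+i\lambda_j)\le q_{ji}+q_{j,i+1}-bi\lambda_j^3/32, \tag{4.9}$$
and similarly on the left. So it suffices to bound the norms of $q_j=(q_{ji})_i$, defined as for $v_{\lambda_j}$.

By the first part of (4.8), $q_j\equiv0$ for all $j$ below some constant, and in general
$$\|q_j\|_\infty\le C\eta^32^{-j/2}(1+|j|). \tag{4.10}$$
Scales $\lambda<1/n$ contribute only $O(1/n)$ to $V$ and $S$, because $v_\lambda\le M\lambda$. Hence $S\le C\eta^3$, whatever the value of $W$. By (4.9), Lemma 4.1 applies when $W/\eta$ is a sufficiently large fixed power of 2. It gives $D_p(G)\le C(V+\eta^{3+1/p})$.

Within block $(j,l)$, use either the Cauchy–Schwarz inequality or the bound $(|y|-\tau)_+\le y^2/\tau$. With $d=2j-l$, these yield
$$\lambda_j\sum_{2^l\le|i|<2^{l+1}}q_{ji}\le C\eta^4\min\big\{2^{-3d/4}Q_{jl}^{1/2},\ 2^{d/2}Q_{jl}\big\}. \tag{4.11}$$
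Summing over $l$, the second part of (4.8) gives $\|q_j\|_1\le C\eta^4(1+|j|)^2$. Interpolating with (4.10),
$$\|q_j\|_p\le C\eta^{3+1/p}(1+|j|)^2\,2^{-j(1-1/p)/2}.$$
For $p>1$ it follows that $V\le C\eta^{3+1/p}$.

For $p=1$, sum (4.11) first over the blocks with a given $d$. The Cauchy–Schwarz inequality and the third part of (4.8) give
$$V\le C\eta^4\sum_d(1+|d-d_0|)\min\big\{2^{-3d/4}(\log n)^{3/4},\ 2^{d/2}(\log n)^{1/2}\big\}\le C\eta^4(\log n)^{3/5}.\qquad\square$$

**Proof of Theorem 3.1** (*and of the upper bound in Theorem 2.2*). Given $\hat x$ and the group sizes in a row, the signs in that row follow the model of Lemma 4.2.

*Level.* Suppose the distribution is unimodal with mode $m$. Then $t_i\le0$ for the groups with $x+\lambda\le m$ in a scan from the left, and for those with $x-\lambda\ge m$ in a scan from the right. Rejection requires $\hat m_+\le m$ or $\hat m_-\ge m$. By Lemma 4.2(a), its probability is at most
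$$CA^{-2}\sum_{l\ge1}4(2l+1)2^{-3l/4},$$
which is at most $\alpha$ for a suitable $A(\alpha)$.

*The pilot estimate.* Now let $G\in\mathscr G(r)$. Consider a histogram cell that meets $[0,1]$ and lies $k$ places from the cell containing $x_0$. Once $k$ exceeds a constant, (2.1) shows that its $G$-mass is less than that of the central cell by at least $ck^2w^3$. The difference of their empirical masses has variance at most $Cw/n\le Cw^6$. So this cell is chosen with probability at most $Ck^{-4}$. Hence $|\hat x-x_0|\le C_0w$ with probability at least $1-\beta/4$, for some constant $C_0$. Condition on such a value of $\hat x$, and put $\Gamma_\lambda=\hat x+\lambda\mathbb Z$.

*Choice of $m$.* For each $m$ define $v_\lambda$ as in Lemma 4.1, and put
$$\tilde z_\lambda(x)=\{v_\lambda(x)-n^{-9/10}\}_+\{n/(8M\lambda)\}^{1/2}.$$
Call $m$ *too large* if, in some row, the values $\tilde z_\lambda(x)$ with $x\le m-\lambda$ satisfy (4.4). Call it *too small* if this holds, in some row, for the values with $x\ge m+\lambda$.

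If $\tilde z_\lambda(x)>0$, the interval $(x-\lambda,x+\lambda)$ has $G$-mass between $n^{-9/10}$ and $2M\lambda$. By Chernoff's bound, with probability $1-o(1)$, all such groups in a given row have at least half their expected size. They then have $n_i\ge L$ and $z_i\ge\tilde z_\lambda(x)$. So if some $m$ is both too large and too small, Lemma 4.2(b) gives $\hat m_+\le m\le\hat m_-$ with conditional probability at least $1-\beta/2-o(1)$. It remains to show that $D_p(G)\le C\rho_n(p,r)$ when there is no such $m$.

Take $\lambda=2^kw$ and $N=2^k$, with $k$ a large constant. One of the two corresponding rows contains a point $x\in[x_0+\lambda,x_0+2\lambda)$. By (4.1),
$$-\Delta_\lambda G(x)\ge b\lambda^3/16-4w^3\ge b\lambda^3/32.$$
For $m=x_0+3\lambda$ this gives $\tilde z_\lambda(x)\ge c2^{5k/2}\ge C_1L^{1/2}$. Thus, with $d=3\cdot2^kw$, the point $x_0+d$ is too large. Similarly $x_0-d$ is too small. The two sets of such points are closed half-lines, and we are assuming that they are disjoint. So there is an $m$ with $|m-x_0|<d$ that belongs to neither. Fix this $m$.

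*Bounding $D_p(G)$.* If $x\ge m+\lambda$ and $x_0+\lambda/2\le x\le1$, then (4.1) gives
$$\theta_\lambda(x)\le Cw^3-b(x-x_0)\lambda^2/16. \tag{4.12}$$
If $m+\lambda\le x<x_0+\lambda/2$, then $\lambda<2d$ and $|x-x_0|<d$. With the corresponding facts on the left, these show that $v_\lambda(x)>0$ only if
$$\lambda\le Cw\qquad\text{and}\qquad|x-\hat x|\le CR_\lambda,\quad\text{where } R_\lambda=\min(1,w^3/\lambda^2).$$

For $n^{-3/4}\le\lambda\le Cw$, all these points lie in two rows of the test with $N\asymp R_\lambda/\lambda$. Write $L_\lambda$ for the corresponding value of $L$. Since (4.4) fails on both sides of $m$,
$$\max_xv_\lambda(x)\le C(\lambda L_\lambda/n)^{1/2},\qquad\|v_\lambda\|_p\le CR_\lambda^{1/p}(\lambda/n)^{1/2}L_\lambda^{-3/2}. \tag{4.13}$$
The term $n^{-9/10}$ has been absorbed here, as $(\lambda/n)^{1/2}\ge n^{-7/8}$. Smaller scales contribute a negligible $O(n^{-3/4})$ to $V$ and $S$.

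The first bound in (4.13) gives $S\le C(w/n)^{1/2}\le Cw^3$. Splitting the sum of the second at $\lambda=w^{3/2}$ gives
$$V\le Cn^{-1/2}\Big\{w^{1/2+1/p}\sum_{c\le2^j\le w^{-1/2}}\frac{2^{j(2/p-1/2)}}{(1+|j|)^{3/2}}+w^{3/4}|\log w|^{-3/2}\Big\}.$$
For $p\ge4$ the sum is bounded. For $p<4$ it has the order of its last term, and the two expressions in braces then have the same order. In both cases $V\le C\rho_n(p,r)$.

By (4.12) and the bound on $S$, Lemma 4.1 applies with $\gamma=b/16$ when $W/w$ is a sufficiently large fixed power of 2. It gives $D_p(G)\le C\rho_n(p,r)$. $\square$

**Proof of Theorem 3.2.** Define $G_n$ by (4.7), now with $a=\lambda$, all $s_I=1$, and $\lambda$ of order $\delta_n^{1/2}$ such that $y_0\lambda^2/32\ge\delta_n$. Then $\|G_n-F\|_\infty=O(\delta_n)$, and Lemma 4.3 gives $D_p(G_n)\ge\delta_n$ for all $p$.

Generate samples from $F$ and $G_n$ by applying their quantile functions to one uniform sample. Let $\widehat F$ and $\widehat G$ be the two empirical distribution functions. The samples coincide outside $J_-\cup J_+$.

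The distance $\|\widehat G-\widehat F\|_\infty$ is at most the largest proportion of the uniform sample in an interval of length $O(\delta_n)$. This is $o_p(\eta^3)$, by Chernoff's bound on a grid of mesh $\varepsilon\eta^3$ with $\varepsilon$ arbitrary. Since $|D(\widehat G)-D(\widehat F)|\le\|\widehat G-\widehat F\|_\infty$, the first assertion follows.

For the second, put $h=u\eta$ and $h'=(u+u')\eta/2$. Let $\varphi_h$ be the $N(0,h^2)$ density. Let $\psi_h$ and $\psi_h^*$ be the derivatives of the kernel estimators based on the samples from $F$ and $G_n$. Both $\widehat F$ and $\widehat G$ are within $O_p(n^{-1/2})$ of $F$. So both derivatives are uniformly within $O_p(h^{-2}n^{-1/2})=O_p(n^{-1/10})$ of $(f*\varphi_h)'$, and likewise for $h'$.

Put $\zeta=n^{-1/20}$ and $Z=[x_0-\zeta,x_0+\zeta]$. By (2.1), with probability tending to 1, both $\psi_{h'}$ and $\psi_h^*$ exceed $b\zeta/6$ on $[0,x_0-\zeta]$ and are below $-b\zeta/6$ on $[x_0+\zeta,1]$. They are automatically positive to the left of 0 and negative to the right of 1.

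On this event, suppose that $\hat h_{\rm crit}\le u'\eta$ for the sample from $F$. The number of modes is nonincreasing in the bandwidth (Silverman, 1981), so $\psi_{h'}$ changes sign once, at some $z\in Z$. With $\sigma^2=h^2-h'^2$ we have $\psi_h=\psi_{h'}*\varphi_\sigma$, and hence
$$\psi_h'(x)+\frac{x-z}{\sigma^2}\psi_h(x)=\frac1{\sigma^2}\int(y-z)\psi_{h'}(y)\varphi_\sigma(x-y)\,dy .$$
The integrand is nonpositive. Restricting the integral to $[x_0+2\zeta,x_0+3\zeta]$ shows that the right side is at most $-\exp(-Cn^{3/10})$ on $Z$.

The samples differ only at a distance from $Z$ that is bounded away from zero. Replacing $\psi_h$ by $\psi_h^*$ therefore changes the left side by at most $\exp(-cn^{2/5})$ on $Z$. (These two constants may depend on $u$ and $u'$.) It follows that $\psi_h^*(x)/\varphi_\sigma(x-z)$ is strictly decreasing on $Z$ for large $n$. So $\psi_h^*$ changes sign exactly once, and $\hat h_{\rm crit}\le u\eta$ for the sample from $G_n$. $\square$
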